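\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Low rank suffices]{Low rank suffices: solving discretized Fokker--Planck equations in polynomial time by Monte Carlo and adaptive sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In this paper, we ask whether low rank of the solution is by itself enough to solve a high-dimensional Fokker--Planck equation with random walkers and sketching. We show that it is, for any discretization by a sparse Markov kernel. If the unfoldings of the solution stay polynomially close to rank $r$ in $\ell^1$, then its density can be computed to relative entropy $\eta$ in time polynomial in the dimension, the grid size, the number of steps, $r$ and $1/\eta$. The kernel is a black box, and we assume no spectral gap, condition number or locality. The output is a nonnegative tensor train whose cores are evaluated on demand. The main step takes samples of a low-rank distribution and an arbitrary approximation of it, and compresses the approximation in polynomial time with only an additive increase in relative entropy.
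\end{abstract}
\maketitle

\section{Introduction}

A stochastic system with $d$ degrees of freedom is usually easy to simulate, while its probability density, a table with $n^d$ entries after discretization, is hard to compute. The density is needed for likelihoods, for entropies and for running the dynamics backwards. A common ansatz for it is the tensor train (TT) \cite{Ose}. For example, \cite{DKO} solves the Fokker--Planck equation with a TT representation of the generator, and \cite{CO} uses cross approximation. Analyses that tolerate small singular values are available \cite{KLW,BS}, but they work in Hilbert-space norms and require that the operator can be applied to low-rank tensors.

Chen, Khoo and Yu \cite{CKY} avoid compressing the operator. They apply it by Monte Carlo, and after each step they re-estimate a TT from the walkers with the sketching method of \cite{Hur}. Their convergence theorem is in the Frobenius norm. It assumes that a fixed cluster sketch identifies the solution, that the sketched matrices are well conditioned, and that a single time step is long enough to offset the ratio $\max\phi^\star/\min\phi^\star$ of the equilibrium density. Later, \cite{TY} fitted each snapshot separately to walkers run from time zero, and \cite{YZK} used the previous TT to guide the walkers in quantum Monte Carlo.

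Since the scheme of \cite{CKY} asks nothing of the operator, it raises a question that, to our knowledge, has not been studied. \emph{If we know only that the solution has low rank at all times, can it be computed in polynomial time?} There are two obstacles.
\begin{enumerate}
\item Walkers do not reveal which sketch to use. Low-rank distributions include noisy parities, which are believed to be hard to learn from samples \cite{MR}.
\item Errors compound. Low-rank distributions can be learned from conditional queries \cite{KKMZ}, and Liu and Moitra \cite{LM} do so in polynomial time with no conditioning assumption; \cite{GLS} treats low-rank logits. These learners need an oracle that is polynomially more accurate than their output. In time stepping the oracle is the previous output, so their guarantees lose a polynomial factor at every step.
\end{enumerate}

We answer the question affirmatively. Our contribution has two parts.
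\begin{enumerate}
\item \emph{Recompression with additive loss} (Theorem~\ref{thm:step}). Given samples of an approximately rank-$r$ distribution $\pi$ and point evaluations of \emph{any} distribution $p$, we construct in polynomial time a distribution $q$ with
\[
\KL(\pi\|q)\le \KL(\pi\|p)+\eta .
\]
Here $p$ need not have low rank or be close to $\pi$, and the cost of storing and evaluating $q$ does not depend on $p$.
\item \emph{A polynomial-time solver} (Theorem~\ref{thm:main}). We take for $p$ the propagated previous iterate. The walkers then supply the data, the previous iterate selects the sketches, and the errors of successive steps add.
\end{enumerate}

The closest work is \cite{LM}, from which we take the idea of updating a bond vector by a projection in relative entropy. We train the right sketches by the boosting step of \cite{TTV,HKRR}, and we grow the left sketches from counterexamples in the manner of \cite{Ang}. Boosting is known to improve a generative model with the help of a distinguisher \cite{AGK,CV}, but there the improved model calls the distinguisher. In our setting this would make the cost exponential in the number of steps. The new ingredient is a family of tests that compares $q$ with $p$ one cut at a time and leaves no call to $p$ in the output. For parities, recovering the structure from a distinguisher goes back to \cite{GL}.

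The result concerns complexity: the degree of the polynomial is very large, and we report no experiments. As in \cite{LM}, the output has a nonlinear bond update. It can be written out as an ordinary TT of polynomial size when $r$ is bounded.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:framework} describes the algorithm. Section~\ref{sec:applications} gives two applications, Section~\ref{sec:convergence} contains the error analysis, and Section~\ref{sec:conclusion} concludes.

\section{Background and Preliminaries}\label{sec:background}

\subsection{Unfoldings and notations}
Let $\pi$ be a probability distribution on $[n]^d$, with $n,d\ge2$. At a cut $k\in\{0,\dots,d\}$ we split a point as $z=(x,y)$, with prefix $x=z_{1:k}$ and suffix $y=z_{k+1:d}$. When needed we split further, $y=(a,y')$ with $a\in[n]$, and write $xa$ for the extended prefix. The matrix $\pi(x,y)$ is the $k$-th unfolding, and its marginals are $\pi_{\le k}$ and $\pi_{>k}$. For a function $F$ of the suffix we put
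\[
\av{F}=\sum_y\pi_{>k}(y)F(y).
\]
Thus in $\av{F_x}$ the prefix $x$ is a fixed parameter and no conditioning takes place. In $\E_\pi$ the pair $(x,y)$ is drawn from $\pi$. We write $s_\pm=\max(\pm s,0)$, and $|c|$ is the Euclidean norm.

\begin{defn}
We call $\pi$ $(r,\epsilon)$-compressible if for each $1\le k\le d-1$ there is a real matrix $\pi^\circ$ of rank at most $r$ with $\sum_{x,y}|\pi(x,y)-\pi^\circ(x,y)|\le\epsilon$.
\end{defn}

This holds if $\pi$ is within $\epsilon$ in $\ell^1$ of a TT of rank $r$, with cores of any sign. The matrices at different cuts need not be related.

We measure errors by $\KL(\pi\|q)=\E_\pi\log(\pi/q)$. It does not increase when a Markov kernel is applied to both arguments, and $\|\pi-q\|_1^2\le2\KL(\pi\|q)$.

\subsection{Implicit tensor trains}
\begin{defn}
An implicit TT consists of finite bond sets $C_0,\dots,C_d$ with $|C_0|=|C_d|=1$, maps $\Psi_k:C_k\times[n]\to C_{k+1}$, and probability vectors $q_k(\cdot\,|\,c)$ on $[n]$ for $c\in C_k$. It represents the distribution
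\[
q(z)=\prod_{k=0}^{d-1}q_k(z_{k+1}\,|\,c_k),\qquad c_{k+1}=\Psi_k(c_k,z_{k+1}).
\]
\end{defn}

This is a TT with ranks $|C_k|$ and nonnegative cores $\mathcal G_{k+1}(c,a,c')=q_k(a|c)\,\mathbf 1\{c'=\Psi_k(c,a)\}$. We store only programs for $\Psi_k$ and $q_k$. One pass from left to right evaluates $q$ or a prefix marginal, or draws an exact sample given any prefix.

\subsection{Parameters}
All tolerances are powers of one integer $M\ge\max(d,n,r,M_0)$, where $M_0$ is a large absolute constant:
\begin{gather*}
\theta=M^{-4},\quad \zeta=M^{-9},\quad \gamma=M^{-10},\quad K=M^{30},\\
\Lambda=M^{50},\quad \alpha=M^{-200},\quad\lambda=M^{-1000}.
\end{gather*}
The sample size is $N=M^{C}$ for a large absolute constant $C$. We have not tried to reduce the exponents. Real arithmetic, comparison, rounding, $\exp$ and $\log$ have unit cost.

\section{Proposed Framework}\label{sec:framework}

We consider a master equation on $[n]^d$,
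\begin{equation}\label{eq:master}
\phi_{t+1}(z)=(P_t\phi_t)(z)=\sum_{z'}P_t(z,z')\phi_t(z'),\qquad t=0,\dots,T-1,
\end{equation}
where $P_t(z,z')$ is the probability of moving from $z'$ to $z$.

\begin{assumption}\label{as:access}
We can sample from $\phi_0$ and evaluate it. We can simulate a step of $P_t$ from any state. Each row $P_t(z,\cdot)$ has at most $\sigma$ nonzero entries, and we can list them with their positions.
\end{assumption}

Alg.~\ref{alg:outer} is the outer iteration. The walkers are run from time zero, as in \cite{TY}, so they are exact samples of the solution. The rest of the section describes one recompression, with data $\pi=\phi_{t+1}$ and reference $p=P_tq^{(t)}$.

\begin{algorithm}[ht]
\caption{Time stepping}\label{alg:outer}
\begin{algorithmic}[1]
\State Set $q^{(0)}=\phi_0$.
\State For $t=0,\dots,T-1$, obtain $q^{(t+1)}$ from Alg.~\ref{alg:inner}. Its samples are fresh walkers simulated up to time $t+1$. Each value of its reference $p=P_tq^{(t)}$ is computed from at most $\sigma$ values of $q^{(t)}$.
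\end{algorithmic}
\end{algorithm}

\subsection{From sketches to an implicit TT}\label{sec:build}
At each cut $0\le k\le d-1$ we keep a \emph{left sketch} $S_k(x)$ and \emph{right sketches} $g_k(y)$ and $h_{k,a}(y')$, $a\in[n]$. All of them take values in $[-1,1]^{m_k}$, where $m_k<2r$. The right sketches are regression functions:
\[
g_k(y)\ \text{ predicts }\ S_k(x),\qquad h_{k,a}(y')\ \text{ predicts }\ S_k(x)\mathbf 1\{z_{k+1}=a\}.
\]
At the first cut we fix $m_0=1$ and $S_0=g_0=1$.

The bond sets are $C_0=\{1\}$, a single point $C_d$, and
\[
C_k=\{c\in(\lambda^3\mathbb Z)^{m_k}:\ |c|\le2\lambda^{-1/2}\},\qquad 1\le k\le d-1 .
\]
Informally, a prefix with bond $c$ predicts that the suffix has density $c\cdot g_k$ with respect to $\pi_{>k}$. Draw $N$ samples of $\pi$ and let $\av{\cdot}_N$ be the average over them. For $c\in C_k$ define
\begin{equation}\label{eq:U}
U_{c,a}=\gamma+(c\cdot h_{k,a})_+,\quad Z_c=\sum_a\av{U_{c,a}}_N,\quad
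q_k(a|c)=\frac{\av{U_{c,a}}_N}{Z_c},\quad u_{c,a}=\frac{U_{c,a}}{\av{U_{c,a}}_N}.
\end{equation}
Since $\|c\|_1\le M^{501}/2$, we have
\begin{equation}\label{eq:crude}
M^{-511}\le u_{c,a}\le M^{511},\qquad q_k(a|c)\ge M^{-512}.
\end{equation}

The next bond is a regularized projection of $u_{c,a}$, in relative entropy, onto the span of $g_{k+1}$. Let
\[
\ell(s)=\log(\lambda+s_+)-\min(s_-/\lambda,\Lambda),
\]
a nondecreasing and $\lambda^{-1}$-Lipschitz version of the logarithm. For $k\le d-2$ put
\[
\Phi(c')=\big\langle g_{k+1}\,\big(\ell(c'\cdot g_{k+1})-\log u_{c,a}\big)\big\rangle_N+\lambda c' .
\]
This map is the gradient of a $\lambda$-strongly convex function. It is $3M/\lambda$-Lipschitz, and $|\Phi(0)|\le M$. Gradient descent from $0$ therefore reaches $|\Phi|\le\lambda/2$ in $M^{O(1)}$ steps. Rounding the result to multiples of $\lambda^3$ gives a point $c'=:\Psi_k(c,a)$ with $|\Phi(c')|\le\lambda$.

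\begin{lemma}\label{lem:bond}
Let $c'=\Psi_k(c,a)$, $s=c'\cdot g_{k+1}$ and $\tau=\ell(s)-\log u_{c,a}$. Then $c'\in C_{k+1}$, and
\[
\av{s_+}_N\le1+\gamma,\qquad \av{s_-}_N\le2/\Lambda,\qquad |\av{g_{k+1}\tau}_N|\le3\sqrt\lambda .
\]
\end{lemma}
\begin{proof}
Write $u=u_{c,a}\ge\lambda$. Where $s\ge0$, we have $s\tau\ge s\log(s/u)\ge s-u$. Where $s<0$, we have $s\tau\ge s_-\min(s_-/\lambda,\Lambda)\ge\Lambda s_--\lambda\Lambda^2$. Hence $s\tau\ge s_++\Lambda s_--u-\lambda\Lambda^2$ everywhere. On the other hand,
\[
\av{s\tau}_N+\lambda|c'|^2=c'\cdot\Phi(c')\le\lambda|c'|\le\tfrac\lambda2(1+|c'|^2).
\]
Since $\av u_N=1$, it follows that
\[
\av{s_+}_N+\Lambda\av{s_-}_N+\tfrac\lambda2|c'|^2\le1+\lambda\Lambda^2+\tfrac\lambda2\le1+\gamma .
\]
This gives the first two bounds and $|c'|\le2\lambda^{-1/2}$. Finally, $|\av{g_{k+1}\tau}_N|\le\lambda+\lambda|c'|\le3\sqrt\lambda$.
\end{proof}

We have thus defined an implicit TT $q$. \emph{It depends only on the table of values of the right sketches at the $N$ samples.} Its size and evaluation time are therefore $M^{O(1)}$, however the sketches were obtained.

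\subsection{Testing and improving the sketches}
Let $x$ be a prefix of length $k\le d-1$, and let $c$ be the bond that it reaches. We write $U_{x,a}$, $Z_x$ and $q(a|x)$ for the quantities \eqref{eq:U} at $c$, and we set $u_{xa}=u_{c,a}$ and $s_x=c\cdot g_k$. For $1\le k\le d-1$ define
\[
w_x=e^{\ell(s_x)},\qquad \tau_x=\log(w_x/u_x),\qquad D_k(x,y)=\frac{\tau_x(y)}{2\Lambda}.
\]
By \eqref{eq:crude}, $|D_k|\le1$ everywhere. For the empty prefix put $w_\emptyset=1$. For a full point $z$ we have $u_z=1$, and we put $w_z=1$ and $\tau_z=0$. For all $k\le d-1$,
\begin{equation}\label{eq:w}
0<w_x\le\lambda+(s_x)_+\le M^{501}.
\end{equation}

The reference enters only through
\begin{equation}\label{eq:f}
f(z)=M^{-2}\max\Big(\log\frac{p(z)}{q(z)},\,-M^2\Big).
\end{equation}
We have $|f|\le1$, because $\log(1/q)\le512\,d\log M\le M^2$. We carry $f$ from right to left. Set $v_z=e^{\theta f(z)}$ for full points, and for shorter prefixes define recursively
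\begin{equation}\label{eq:v}
F_x(a,y')=\frac{q(a|x)\,v_{xa}(y')}{U_{x,a}(y')},\qquad \tilde v_x=w_xF_x,\qquad v_x=\min(\tilde v_x,K).
\end{equation}
Then $0<F_x\le K/\gamma=M^{40}$. Also let $I_x(a,y')=\mathbf 1\{c\cdot h_{k,a}(y')>0\}$.

The idea behind \eqref{eq:v} is as follows. If $p$ fits the data better than $q$, then $v_x$ is a competitor that inherits this advantage over $w_x$ as a predictor of the suffix. At the empty prefix $w_\emptyset=1$ is exact, and no competitor can beat it. So the advantage must be lost at some cut, and there the sketches can be improved.

To locate that cut, define the \emph{residuals} of test functions $F(y)$ and $G(y')$ by
\begin{align*}
R_k(F)&=\E_\pi\big[\big(S_k(z_{1:k})-g_k(z_{k+1:d})\big)F(z_{k+1:d})\big],\\
R_{k,a}(G)&=\E_\pi\big[\big(S_k(z_{1:k})\mathbf 1\{z_{k+1}=a\}-h_{k,a}(z_{k+2:d})\big)G(z_{k+2:d})\big].
\end{align*}
The \emph{residuals of the prefix $x$} are
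\begin{itemize}
\item $R_k(F)$ and $R_{k,a}(F(a,\cdot))$, for $F\in\{M^{-40}F_x,\,I_x\}$ and $a\in[n]$;
\item $R_k(D_k(x,\cdot))$, if $k\ge1$.
\end{itemize}
All these tests are bounded by $1$. Let $e(x)\le2$ be the largest absolute value of a coordinate of these residuals, with $e(x)=0$ if $m_k=0$. For $1\le k\le d-1$ let
\begin{equation}\label{eq:Gamma}
\Gamma_k(\bar x,\bar y)=\sum_{x,y}\pi(x,y)\,D_k(x,\bar y)\,D_k(\bar x,y).
\end{equation}
Finally, for $j\le k$, let $\nu_{j,k}$ be the law of a prefix of length $k$ whose first $j$ symbols are drawn from $\pi_{\le j}$ and whose remaining symbols are drawn from the conditionals of $q$.

\begin{algorithm}[ht]
\caption{Recompression of $p$ using samples of $\pi$}\label{alg:inner}
\begin{algorithmic}[1]
\Statex Start with $m_k=0$ for $k\ge1$ and $h_{0,a}=0$, and repeat the following round. Abort if some $m_k$ reaches $2r$, or after $\lambda^{-3}$ rounds.
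\State Build $q$ from $N$ fresh samples as in Section~\ref{sec:build}.
\State For each $0\le j\le k\le d-1$, draw $N$ prefixes from $\nu_{j,k}$. Pair each prefix $\bar x$ drawn from $\nu_{k,k}$, $k\ge1$, with an independent $\bar y\sim\pi_{>k}$. From $N$ further samples, estimate the residuals of all these prefixes and $\Gamma_k(\bar x,\bar y)$ for all these pairs.
\State If some coordinate of an estimated residual has absolute value at least $2\lambda$, choose one, with test $F$ and sign $\pm$. Add $\pm\lambda F$ to that coordinate of $g_k$ or $h_{k,a}$, clip it to $[-1,1]$, and start a new round.
\State Otherwise, if some estimate of $|\Gamma_k(\bar x,\bar y)|$ is at least $2\alpha$, choose one such pair. Append the current function $D_k(\cdot,\bar y)$ to $S_k$, append zeros to $g_k$ and all $h_{k,a}$, and start a new round.
\State Otherwise, return $q$.
\end{algorithmic}
\end{algorithm}

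\subsection{Complexity analysis}
The sketches are defined in terms of their earlier versions, so we must check that evaluating them does not branch.

\begin{lemma}\label{lem:cost}
Alg.~\ref{alg:inner} uses $M^{O(1)}$ operations, samples of $\pi$ and evaluations of $p$.
\end{lemma}
\begin{proof}
For each round we store its table and a record of its one update, including the prefix $x$ that defines the test. Given a point $z$, consider the array of all values
\[
g_l(z_{l+1:d}),\qquad h_{l,b}(z_{l+2:d})\qquad(0\le l\le d-1,\ b\in[n]).
\]
We compute it by replaying the records in order.

Suppose a record updates $g_k$, and let $z^*=(x,z_{k+1:d})$. The stored table and one call to $p$ give the bonds along $z^*$ and the value $f(z^*)$. By \eqref{eq:v}, the only other inputs to the test are $g_l(z_{l+1:d})$ for $l\ge k$ and $h_{l,z^*_{l+1}}(z_{l+2:d})$ for $l\ge k-1$. These are entries of the array at that stage of the replay.

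Suppose instead that it updates $h_{k,a}$, and let $z^*=(x,a,z_{k+2:d})$. The tests $F_x(a,\cdot)$ and $I_x(a,\cdot)$ do not involve $g_k$. They need only $g_l(z_{l+1:d})$ for $l\ge k+1$ and $h_{l,z^*_{l+1}}(z_{l+2:d})$ for $l\ge k$, which are again in the array.

So each record costs $M^{O(1)}$, and there are at most $\lambda^{-3}$ records. A left coordinate $D_k(\cdot,\bar y)$ is evaluated from the table of its round and the vectors $g_k(\bar y)$ and $h_{k-1,b}(\bar y)$, which we store in that round. Each round needs $M^{O(1)}$ evaluations of sketches and tests.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Fokker--Planck equation}
Discretize $\partial_t\phi=\beta^{-1}\Delta\phi+\nabla\cdot(\phi\nabla V)$ on a grid $[n]^d$ of spacing $\delta x$, letting a walker jump from $z'$ to a neighbor $z$ at rate
\[
\frac{1}{\beta\,\delta x^{2}}\exp\Big(-\frac\beta2\big(V(z)-V(z')\big)\Big).
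\]
If $\beta V$ changes by at most $1$ between neighbors, the explicit Euler step with $\delta t\le\beta\,\delta x^2/(4d)$ is a Markov kernel with $\sigma=2d+1$. The access to this kernel required by Assumption~\ref{as:access} needs only point values of $V$. The potential may depend on time, couple all variables and have deep wells. Theorem~\ref{thm:main} bounds the error relative to this discrete equation.

\subsection{A spin system that fixed sketches miss}
Let $z\in\{\pm1\}^d$, let $\{1,2\}\subseteq A\subseteq[d]$, and put $\chi_A(z)=\prod_{i\in A}z_i$. Consider the following step. With probability $1/2$, perform a heat-bath update of a uniformly chosen spin for the distribution $2^{-d}(1+\chi_A/2)$. Otherwise flip $z_1$ and $z_2$ together with probability $\rho(z_{3:d})$, where $\rho$ is arbitrary.

For generic $\rho$, the kernel has exponential rank as a matrix product operator, because its unfoldings contain those of $\rho/2$. Nevertheless, the solution with uniform initial condition is
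\[
\phi_t=2^{-d}(1+b_t\chi_A),\qquad b_t=\tfrac12-\tfrac12\Big(1-\frac{|A|}{2d}\Big)^t .
\]
Indeed, a heat-bath update in $A$ replaces $b_t$ by $1/2$, and the other moves preserve $\phi_t$. Every unfolding has rank at most $2$, so Theorem~\ref{thm:main} applies with $\sigma=d+2$.

Cluster sketches of size $\kappa$, as in \cite{CKY}, see only marginals of $2\kappa+1$ spins. If $|A|>2\kappa+1$, these marginals are uniform at all times. Such sketches cannot distinguish the solution from its initial condition even with infinitely many walkers, although the $\ell^1$ distance between the two tends to $1/2$. More generally, by Parseval's identity, a fixed sketch function bounded by $1$ changes its mean by more than $\delta$ for at most $1/(4\delta^2)$ of the $2^{d-2}$ sets $A$. This is the usual parity obstruction \cite{Kea,MR}.

\section{Convergence Analysis}\label{sec:convergence}

We first prove two facts about approximately low-rank distributions. We then show that Alg.~\ref{alg:inner} stops, and that its output is nearly as good as $p$. In Lemmas~\ref{lem:dom} and~\ref{lem:trace}, $\pi$ is $(r,\epsilon)$-compressible with $\epsilon\le1$, the cut $1\le k\le d-1$ is fixed, and $\pi_\otimes=\pi_{\le k}\otimes\pi_{>k}$.

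\begin{lemma}\label{lem:dom}
For every set $\mathcal A$ of pairs $(x,y)$ and every $L>0$,
\[
\pi(\mathcal A)\le L\,\pi_\otimes(\mathcal A)+r/L+(r+1)\epsilon .
\]
\end{lemma}
\begin{proof}
By Auerbach's lemma, the row space of $\pi^\circ$ has a basis $(b_i)$ with $\|b_i\|_1=1$ in which every coordinate of a vector is bounded by the $\ell^1$ norm of that vector. Put $B=\sum_i|b_i|$, so that $\sum_yB(y)\le r$ and $|\pi^\circ(x,y)|\le\|\pi^\circ(x,\cdot)\|_1B(y)$. Since $\sum_x\big|\|\pi^\circ(x,\cdot)\|_1-\pi_{\le k}(x)\big|\le\epsilon$, we get
\[
\pi(x,y)\le\pi_{\le k}(x)B(y)+E(x,y),\qquad E\ge0,\quad \sum_{x,y}E(x,y)\le(r+1)\epsilon .
\]
The suffixes with $B(y)>L\pi_{>k}(y)$ have probability at most $r/L$. Sum the last bound over the remaining pairs in $\mathcal A$.
\end{proof}

\begin{lemma}\label{lem:trace}
If $|D|\le1$ and $\Gamma$ is defined from $D$ by \eqref{eq:Gamma}, then
\[
|\E_\pi D|\le\epsilon+r\big(\E_{\pi_\otimes}|\Gamma|+7\epsilon\big)^{1/3}.
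\]
\end{lemma}
\begin{proof}
Consider the square matrices $W=\pi D^\top$ and $W^\circ=\pi^\circ D^\top$, with the operator norm induced by $\ell^1$. We have $\|W\|\le1$, $\|W-W^\circ\|\le\epsilon$ and $|\E_\pi D-\operatorname{tr}W^\circ|\le\epsilon$. Since $\Gamma^\top=D^\top\pi D^\top$, we have $W^3=\pi\,\Gamma^\top\pi D^\top$, and hence
\[
\|W^3\|\le\sum_{\bar x,\bar y}\pi_{>k}(\bar y)\,|\Gamma(\bar x,\bar y)|\,\pi_{\le k}(\bar x)=\E_{\pi_\otimes}|\Gamma| .
\]
Also $\|(W^\circ)^3-W^3\|\le(1+\epsilon)^3-1\le7\epsilon$. So every eigenvalue of $W^\circ$ has modulus at most $(\E_{\pi_\otimes}|\Gamma|+7\epsilon)^{1/3}$. At most $r$ of them, counted with multiplicity, are nonzero.
\end{proof}

Next we collect the sampling errors.

\begin{lemma}\label{lem:sampling}
With probability at least $1-e^{-M}$, the following hold in every round.
\begin{enumerate}
\item[(a)] Every prefix $x$ of length $k\le d-1$ satisfies $\av{(s_x)_+}\le1+2\gamma$ and $\av{(s_x)_-}\le3/\Lambda$. If $k\ge1$, it also satisfies $\|\av{g_k\tau_x}\|_\infty\le4\sqrt\lambda$.
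\item[(b)] Every estimate in Step 2 has error at most $\lambda$.
\item[(c)] Each set $\{e>3\lambda\}$ under $\nu_{j,k}$, and each set $\{|\Gamma_k|>3\alpha\}$ under $\pi_{\le k}\otimes\pi_{>k}$, either has probability less than $\lambda$ or contains one of the corresponding $N$ draws.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the earlier rounds. For all cuts, symbols and bonds $c,c'$, consider the coordinates of
\[
(c\cdot g_k)_\pm,\qquad g_k,\qquad g_{k+1}\big(\ell(c'\cdot g_{k+1})-\log U_{c,a}\big),\qquad U_{c,a}.
\]
These are $e^{O(M\log M)}$ functions, bounded by $M^{O(1)}$ and fixed before Step 1. By Hoeffding's inequality, for $C$ large,
\begin{equation}\label{eq:unif}
|\av{\cdot}_N-\av{\cdot}|\le\lambda\quad\text{for all of these functions},
\end{equation}
except with probability $e^{-M^2}$. The constant $\log\av{U_{c,a}}_N$ in $\tau_x$ has absolute value at most $M$, so \eqref{eq:unif} and Lemma~\ref{lem:bond} give (a). The case $k=0$ is trivial.

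Given $q$, each failure in (c) has probability at most $(1-\lambda)^N$. Given also the drawn prefixes and pairs, (b) follows from Hoeffding's inequality for $M^{O(1)}$ bounded functions. A union bound over at most $\lambda^{-3}$ rounds finishes the proof.
\end{proof}

From now on, $\pi$ is $(r,\lambda)$-compressible, and we work on the event of Lemma~\ref{lem:sampling}, including \eqref{eq:unif}.

\begin{lemma}\label{lem:stop}
Alg.~\ref{alg:inner} does not abort. In its last round,
\begin{equation}\label{eq:final}
\E_{x\sim\nu_{j,k}}e(x)\le5\lambda\quad(0\le j\le k\le d-1),\qquad |\E_\pi\tau_x(y)|\le\zeta\quad(1\le k\le d-1).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $m_k$ reaches $2r$. Let $S^{(1)},\dots,S^{(2r)}$ be the coordinates of $S_k$ in order of creation. Let $\psi_j$ be the function $D_k(\bar x,\cdot)$ from the round and the pair that created $S^{(j)}$, and put $H_{ij}=\E_\pi[S^{(i)}(x)\psi_j(y)]$. Then $|H_{ij}|\le1$ and $|H_{jj}|=|\Gamma_k(\bar x,\bar y)|\ge\alpha$. Step 3 made no update in that round, so $e(\bar x)\le3\lambda$. With Lemma~\ref{lem:sampling}(a), this gives
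\[
|H_{ij}|\le\frac{4\sqrt\lambda}{2\Lambda}+3\lambda\le\sqrt\lambda\qquad(i<j).
\]
The lower triangular part $H'$ of $H$ has $|\det H'|\ge\alpha^{2r}$. Replacing $\pi$ by $\pi^\circ$ shows that $H'$ is entrywise within $2\sqrt\lambda$ of a matrix of rank at most $r$. So all its singular values are at most $2r$, and $r$ of them are at most $4r\sqrt\lambda$. This yields $M^{-400}=\alpha^2\le8r^2\sqrt\lambda\le8M^{-498}$, a contradiction.

Now consider an update in Step 3 of a coordinate $g$ with regression target $Y\in[-1,1]$. The true residual satisfies $\pm\E_\pi[(Y-g)F]\ge\lambda$, so
\[
\E_\pi(Y-g\mp\lambda F)^2\le\E_\pi(Y-g)^2-\lambda^2 .
\]
Clipping can only reduce this loss. The loss starts at most $1$ and the target never changes, so each coordinate is updated at most $\lambda^{-2}$ times. There are at most $2rd(n+1)$ coordinates and at most $2rd$ updates in Step 4. Hence there are fewer than $\lambda^{-3}$ rounds.

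In the last round, all drawn prefixes have $e\le3\lambda$ and all drawn pairs have $|\Gamma_k|\le3\alpha$. By Lemma~\ref{lem:sampling}(c), $\E_{\nu_{j,k}}e\le5\lambda$ and $\E_{\pi_\otimes}|\Gamma_k|\le4\alpha$. Lemma~\ref{lem:trace} gives $|\E_\pi\tau_x(y)|\le2\Lambda\big(\lambda+M(5\alpha)^{1/3}\big)\le\zeta$.
\end{proof}

We can now bound the error of one recompression.

\begin{theorem}\label{thm:step}
Let $M\ge\max(d,n,r,M_0)$, let $\pi$ be $(r,M^{-1000})$-compressible, and let $p$ be any probability distribution on $[n]^d$. Alg.~\ref{alg:inner} uses $M^{O(1)}$ operations, samples of $\pi$ and evaluations of $p$. With probability at least $1-e^{-M}$, it returns an implicit TT $q$ with
\[
\KL(\pi\|q)\le\KL(\pi\|p)+\frac1M .
\]
The bonds of $q$ are vectors of dimension less than $2r$, and $|C_k|\le M^{O(r)}$. Storing, evaluating and sampling $q$ cost $M^{O(1)}$ and need no access to $p$ or $\pi$.
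\end{theorem}
\begin{proof}
By Section~\ref{sec:build} and Lemmas~\ref{lem:cost} and~\ref{lem:stop}, only the inequality remains. All quantities below refer to the last round.

\emph{Step 1: moving across one site.} Fix a prefix $x$ of length $k\le d-1$ with bond $c$. For any $F$, the definition of the residuals gives
\[
\av{s_xF}-\sum_a\av{(c\cdot h_{k,a})F(a,\cdot)}=c\cdot\Big(\sum_aR_{k,a}(F(a,\cdot))-R_k(F)\Big).
\]
For $F\in\{F_x,I_x\}$, the right side is at most $\|c\|_1(n+1)M^{40}e(x)\le M^{543}e(x)$ in absolute value.

Take $F=I_x$. With \eqref{eq:unif} and Lemma~\ref{lem:sampling}(a), we obtain
\begin{equation}\label{eq:Z}
Z_x\le n(\lambda+\gamma)+\av{s_xI_x}+M^{543}e(x)\le1+2\zeta+M^{543}e(x).
\end{equation}
Now take $F=F_x$. By \eqref{eq:w} and Lemma~\ref{lem:sampling}(a),
\[
\av{\tilde v_x}\le\av{s_xF_x}+M^{40}(\lambda+3/\Lambda)\le\av{s_xF_x}+\zeta .
\]
Moreover $(c\cdot h_{k,a})F_x(a,\cdot)\le U_{x,a}F_x(a,\cdot)=q(a|x)v_{xa}$. Therefore
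\begin{equation}\label{eq:mass}
\av{\tilde v_x}\le\sum_aq(a|x)\av{v_{xa}}+\zeta+M^{543}e(x).
\end{equation}
By \eqref{eq:final}, the term $M^{543}e(x)$ has mean at most $\zeta$ under every $\nu_{j,k}$.

\emph{Step 2: the mass of the competitor.} Fix $0\le j\le d-1$. Average \eqref{eq:mass} over $\nu_{j,k}$ for $k=j,\dots,d-1$ in turn, and use $v\le\tilde v$. This gives
\begin{equation}\label{eq:massj}
\E_{x\sim\pi_{\le j}}\av{\tilde v_x}\le\E_{\nu_{j,d}}e^{\theta f}+2d\zeta\le2 .
\end{equation}
For $j=0$ we have $\nu_{0,d}=q$. Hoeffding's lemma gives $\log\E_qe^{\theta f}\le\theta\E_qf+\theta^2/2$, and $\E_qe^{\theta f}\ge1/2$. By Jensen's inequality,
\begin{equation}\label{eq:upper}
\E_\pi\log\tilde v_\emptyset\le\log\av{\tilde v_\emptyset}\le\theta\,\E_qf+\theta^2/2+4d\zeta .
\end{equation}

\emph{Step 3: the cost of truncation.} At a cut $1\le k\le d-1$, \eqref{eq:massj} shows that the set $\{\tilde v_x(y)>K\}$ has $\pi_\otimes$-probability at most $2/K$. By Lemma~\ref{lem:dom} with $L=M^{15}$, its $\pi$-probability is at most $2M^{-14}$. Since $\tilde v_x\le M^{541}$,
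\begin{equation}\label{eq:clip}
\E_\pi\log\frac{\tilde v_x(y)}{v_x(y)}\le2M^{-14}\cdot541\log M\le\zeta .
\end{equation}

\emph{Step 4: telescoping.} By \eqref{eq:U}, $q(a|x)/U_{x,a}=1/(Z_xu_{xa})$. So \eqref{eq:v} gives the pointwise identity
\[
\log\frac{\tilde v_x(a,y')}{w_x(a,y')}=\log\frac{v_{xa}(y')}{w_{xa}(y')}+\tau_{xa}(y')-\log Z_x .
\]
Sum it along a point $z$, writing $x_k=z_{1:k}$ and $y_k=z_{k+1:d}$. Since $w_\emptyset=w_z=1$ and $\tau_z=0$,
\[
\log\tilde v_\emptyset(z)=\theta f(z)+\sum_{k=1}^{d-1}\Big(\tau_{x_k}(y_k)-\log\frac{\tilde v_{x_k}(y_k)}{v_{x_k}(y_k)}\Big)-\sum_{k=0}^{d-1}\log Z_{x_k}.
\]
Take expectations under $\pi$. From \eqref{eq:Z} and $\log Z\le Z-1$ we get $\E_\pi\log Z_{x_k}\le3\zeta$. Together with \eqref{eq:final} and \eqref{eq:clip}, this gives $\E_\pi\log\tilde v_\emptyset\ge\theta\,\E_\pi f-5d\zeta$. Comparing with \eqref{eq:upper},
\[
\E_\pi f-\E_qf\le\frac\theta2+\frac{9d\zeta}{\theta}\le10M^{-4}.
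\]
Finally, \eqref{eq:f} and Jensen's inequality give $M^2\E_qf\le\log\E_q\big(p/q+e^{-M^2}\big)\le e^{-M^2}$. Hence
\[
\E_\pi\log\frac pq\le M^2\,\E_\pi f\le10M^{-2}+e^{-M^2}\le\frac1M,
\]
which is the claim.
\end{proof}

Because the coefficient of $\KL(\pi\|p)$ is exactly one, Theorem~\ref{thm:step} can be iterated.

\begin{theorem}\label{thm:main}
Let \eqref{eq:master} satisfy Assumption~\ref{as:access}, let $0<\eta<1$, and let $M\ge\max(d,n,r,T/\eta,M_0)$. Suppose that $\phi_1,\dots,\phi_T$ are $(r,M^{-1000})$-compressible. Then Alg.~\ref{alg:outer} uses $\sigma M^{O(1)}$ operations and calls to the routines of Assumption~\ref{as:access}. With probability at least $1-Te^{-M}$, for all $t\le T$,
\[
\KL(\phi_t\|q^{(t)})\le\frac tM\le\eta,\qquad\|\phi_t-q^{(t)}\|_1\le\sqrt{2\eta}.
\]
\end{theorem}
\begin{proof}
Condition on the first $t$ steps. The walkers of the next step are fresh, so Theorem~\ref{thm:step} applies with $p=P_tq^{(t)}$. Except with probability $e^{-M}$,
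\begin{equation}\label{eq:rec}
\KL(\phi_{t+1}\|q^{(t+1)})\le\KL(P_t\phi_t\|P_tq^{(t)})+\frac1M\le\KL(\phi_t\|q^{(t)})+\frac1M .
\end{equation}
Induction gives the error bounds. A walker costs at most $T\le M$ transitions. A value of $p$ costs $\sigma M^{O(1)}$, with an exponent independent of $t$, because $q^{(t)}$ makes no call to earlier iterates.
\end{proof}

The computed densities also give entropies and time reversal.

\begin{corollary}
On the event of Theorem~\ref{thm:main}, the following can be done at cost $\sigma M^{O(1)}$.
\begin{enumerate}
\item[(a)] Estimate the Shannon entropy of $\phi_t$, $1\le t\le T$, within $2\eta$, with failure probability at most $e^{-M}$.
\item[(b)] Given the final state, sample a past trajectory. The relative entropy of the true conditional law with respect to the sampled law, averaged over the final state under $\phi_T$, is at most $\eta$.
\end{enumerate}
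\end{corollary}
\begin{proof}
Put $\mathcal E_t=\KL(\phi_t\|q^{(t)})$. The mean of $\log(1/q^{(t)})\in[0,M^2]$ under $\phi_t$ exceeds the entropy by $\mathcal E_t\le\eta$. Averaging over walkers proves (a).

For (b), move backwards from $z$ to $z'$ with probability proportional to $P_t(z,z')q^{(t)}(z')$, or arbitrarily if these weights all vanish. The exact backward kernel has $\phi_t$ in place of $q^{(t)}$. By the chain rule and \eqref{eq:rec}, the relative entropy between the two kernels, averaged over $z\sim\phi_{t+1}$, equals
\[
\mathcal E_t-\KL(\phi_{t+1}\|P_tq^{(t)})\le\mathcal E_t-\mathcal E_{t+1}+1/M .
\]
The relative entropy of the trajectories is the sum over $t$, which is at most $T/M$.
\end{proof}

\begin{rem}
The rank hypothesis holds for large $M$ whenever ranks grow slowly with the accuracy. If $\ell^1$ error $\epsilon$ is attained with rank $r_0\epsilon^{-1/2000}$, then $M\ge r_0^2$ suffices. The ordering of the variables may change with $t$, provided it is known, since $p$ is used only as a black box. The error can also be certified without knowing that the hypothesis holds. Any step that returns adds at most $M^2\E_{\phi_{t+1}}f$ to the relative entropy, and this quantity can be estimated from walkers.
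\end{rem}

\section{Conclusion}\label{sec:conclusion}

We have shown that for sparse Markov dynamics, approximate low rank of the solution is enough to compute its density in polynomial time. The sketches need not be known in advance. They can be found by testing the new iterate against the propagated old one, at an additive cost in relative entropy per step.

Our analysis leaves three matters unsettled. It does not produce explicit cores of size polynomial in $r$. It uses exact walkers, and so does not cover the resampling from the current iterate that is used in \cite{CKY}. It also relies on positivity, and so does not extend to quantum Monte Carlo with signed walkers.

\end{document}
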